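# ADAPTIVE IMPORTANCE SAMPLING WITH RECYCLED RANDOM NUMBERS

Claude

*Autonomous unpublished manuscript*

*Abstract.* When the expected score of a finite transient Markov chain obeys a linear model with $p$ parameters, adaptive importance sampling converges to it exponentially. The known proofs draw new random numbers at every iteration. We ask what happens when $k$ seeds are used in rotation forever, the case $k=1$ included. With enough replications, convergence is still exponential and the limit is still exact. We give an explicit number of replications that makes the solution locally attracting with high probability. For designs of nearly minimal leverage, it is of order $p^{1/(2k)}$ times the number that suffices with new random numbers. With one parameter per state, the factor is $1+k^{-1}\log p$. Both orders are attained in the worst case when $k$ is small compared with $\log p$.

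*Key words and phrases.* Adaptive Monte Carlo, common random numbers, exponential convergence, spectral radius, zero variance.

## 1. Introduction and motivation.

In particle transport calculations, the history of a particle is modeled as a transient Markov chain, and the quantity sought is the mean of a score collected along the way. If this mean were known as a function of the starting state, it would determine an importance sampling scheme with no variance at all. An adaptive method uses an estimate in its place. It simulates histories, fits a regression model to their weighted scores, and repeats with the fitted values.

Learning in stages goes back at least to Halton (1962), and Booth (1985) observed exponential convergence in transport problems. Kollman, Baggerly, Cox and Picard (1999) proved it for finite chains, assuming an exact linear model and sufficiently many replications of a base design. Baggerly, Cox and Picard (2000) treated general state spaces, Desai and Glynn (2001) studied the successive estimates as a Markov chain, and Meester (2018) covered a wide class of discounted scores. These arguments for adaptive importance sampling rely on each iteration having its own random numbers. That is what makes the weighted scores conditionally unbiased and the sequence of estimates Markov.

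Suppose instead that the generator is reset to the same seed before every iteration. In ordinary Monte Carlo, this freezes the sampling error. Here it need not, because the zero-variance scheme returns the right answer whatever random numbers it is given. The true mean is therefore a fixed point of the recycled iteration. The question is whether it attracts, and how many replications are needed to make it do so.

Reuse of samples has been studied for other iterations. Lacotte and Pilanci (2019) and Ma, Li and Drineas (2026) compare fixed and refreshed sketches in least squares problems. Jin, Karmarkar, Sidford and Wang (2025) reuse samples in variance reduction, including for Markov decision processes, by solving each subproblem to high accuracy and adding new noise to its solution. In our setting an iteration gains only a constant factor, and no noise is added. Stability depends on the spectral radius of a product of nonsymmetric random matrices. Sharp results on spectral radii are available for independent entries [Alt, Erdős and Krüger (2021), Han (2025)]. Our entries are dependent, both along a history and through the regression, and the dependence changes the answer.

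We answer the question for finite chains with an exact linear model and $k$ seeds used in rotation. Let $p$ be the number of parameters, $n$ the number of design points, $\gamma$ the maximal leverage of the design and $H$ the mean time at which score is collected. Precise definitions are in Section 2. Up to constants, the following numbers of replications suffice for local stability.

| Model | New seed each time | One seed | $k$ seeds |
|---|---|---|---|
| One parameter per state | $H$ | $H(1+\log p)$ | $H(1+k^{-1}\log p)$ |
| Regression with $n\gamma=O(p)$ | $H\gamma$ | $H\gamma\sqrt p$ | $H\gamma\,p^{1/(2k)}$ |

The entries for new seeds come from an elementary mean square calculation for the linearized algorithm. The others hold with high probability, and their orders cannot be improved in the worst case when $k$ is small compared with $\log p$. Thus a second seed reduces the price of recycling from $p^{1/2}$ to $p^{1/4}$, and $\log p$ seeds reduce it to a constant.

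Section 2 describes the algorithm. Section 3 proves the upper bound, together with two results on convergence from distant starting values. Section 4 gives examples that attain the bound, and Section 5 discusses consequences and limitations.

## 2. Description of the method.

Let $\langle X_t\rangle$ be a Markov chain on $\{1,\dots,d,\Delta\}$ with transition probabilities $p_{ij}$, which is absorbed in $\Delta$ at a finite time $\tau$. Let $\mathbf P$ be its $d\times d$ matrix on the remaining states. A move from $i\ne\Delta$ to $j$ scores $s_{ij}\ge0$, and $\mu_i$ is the expected total score from $i$. We suppose that $s_{i\Delta}>\delta$ for a known $\delta>0$, so that $\mu_i>\delta$.

Vectors indexed by states are given the value $0$ at $\Delta$. We write $\mathbf 1_x$ for the unit vector at $x$, with $\mathbf 1_\Delta=0$, and $\rho(\cdot)$ for spectral radius.

**2.1. The adaptive algorithm.** We use the algorithm of Kollman, Baggerly, Cox and Picard (1999). For a positive vector $v$, put
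$$
q_{ij}(v)=\frac{p_{ij}(s_{ij}+v_j)}{\sum_{j'}p_{ij'}(s_{ij'}+v_{j'})},
$$
where $j$ and $j'$ may equal $\Delta$. This kernel allows the same moves as the original one, so absorption remains certain. Denote its $d\times d$ part by $\mathbf Q(v)$. A history simulated from it has likelihood ratios and weighted score
$$
L_t=\prod_{u=1}^t\frac{p_{X_{u-1}X_u}}{q_{X_{u-1}X_u}(v)},\qquad Y=\sum_{t=1}^{\tau}s_{X_{t-1}X_t}L_t .
$$

The model is $\mu=\mathbf X\beta$, with $\mathbf X$ a known $d\times p$ matrix. The base design $D=(i_1,\dots,i_n)$ selects rows of $\mathbf X$ that form a matrix $\mathbf X_D$ of rank $p$. Put
$$
\Pi=\mathbf X(\mathbf X_D^T\mathbf X_D)^{-1}\mathbf X_D^T .
$$
One iteration simulates $r$ histories from each design point, forms the vector $\bar y$ of the $n$ average weighted scores, and replaces $v$ by $\max(\Pi\bar y,\delta)$, coordinate by coordinate.

We use only two properties of $\Pi$: its columns lie in the column space of $\mathbf X$, and $\Pi\mathbf X_D=\mathbf X$. Least squares with fixed weights is therefore covered too.

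**2.2. Seeds.** A *seed* is an array $(U_{l,h,t})$ of independent uniform variables, with $1\le l\le n$ and $h,t\ge1$. The $h$th history from $i_l$ makes its $t$th move by inversion. That is, $[0,1]$ is cut, in a fixed order, into intervals whose lengths are the current transition probabilities, and $U_{l,h,t}$ selects one of them. Given the seed, an iteration is a deterministic function of $v$.

Take $k$ independent seeds, with corresponding maps $F_1,\dots,F_k$. The *recycled algorithm* is
$$
\hat\mu^{(m)}=F_c(\hat\mu^{(m-1)}),\qquad c\equiv m \pmod k .
$$

At $v=\mu$, only finitely many uniforms are read, and almost surely none of them is an endpoint of an interval. The histories are then the same for all $v$ near $\mu$. The zero-variance property (see Lemma 1) gives $F_c(\mu)=\mu$, and truncation at $\delta$ is inactive nearby. So $F_c$ is smooth near $\mu$. Define
$$
\lambda=\rho\bigl(F_k'(\mu)\cdots F_1'(\mu)\bigr)^{1/k}.
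$$
The usual linearization criterion applies. If $\lambda<\theta<1$, then $\|\hat\mu^{(m)}-\mu\|=O(\theta^m)$ for all starting values in a neighborhood of $\mu$ that depends on the seeds. If $\lambda>1$, then $\mu$ is an unstable fixed point.

**2.3. Constants of the problem.** Let $\mathbf G=(\mathbf I-\mathbf P)^{-1}$. The *horizon* is
$$
H=\max_i\frac{(\mathbf G\mu)_i}{\mu_i}
=\max_i\frac{E_i\sum_t t\,s_{X_{t-1}X_t}}{E_i\sum_t s_{X_{t-1}X_t}},
$$
with expectations under the original chain. The regression weights for relative errors are $\pi_l(x)=\Pi_{xl}\,\mu_{i_l}/\mu_x$. The *Lebesgue constant* and the *leverage* are
$$
\Lambda=\max_x\sum_l|\pi_l(x)|,\qquad
\gamma=\max\Bigl\{\max_x\sum_l\pi_l(x)^2,\ \max_{x,l}|\pi_l(x)|\Bigr\}.
$$
Since $\Pi$ reproduces the model, $\Lambda\ge1$. The Cauchy–Schwarz inequality gives $\Lambda\le\sqrt{n\gamma}$, and $\sum_l\pi_l(i_l)=p$ gives $n\gamma\ge p$.

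If $\mu$ is known within a constant factor, weighted least squares and the equivalence theorem of Kiefer and Wolfowitz (1960) provide designs with $n\gamma=O(p)$. If $\mathbf X=\mathbf I$ and each state occurs once in the design, then $\Lambda=\gamma=1$.

## 3. Proof of exponential convergence.

The hypotheses introduced above are as follows.

ASSUMPTION 1. The state space is finite and $\mathbf P^t\to\mathbf 0$.

ASSUMPTION 2. Scores are nonnegative, and $s_{i\Delta}>\delta>0$ for $1\le i\le d$.

ASSUMPTION 3. The model $\mu=\mathbf X\beta$ is exact, and $\mathbf X_D$ has rank $p$.

Set
$$
K=\min\bigl\{\Lambda,\ (n\gamma)^{1/(2k)}\bigr\}.
$$

**THEOREM 1.** *Let Assumptions 1–3 hold, and let $\alpha,\theta\in(0,1)$. If*
$$
r\ \ge\ 14000\,\frac{H\gamma}{\theta^2}\Bigl(K+\frac1k\log\frac p\alpha\Bigr),\tag{1}
$$
*then $\Pr\{\lambda<\theta\}\ge1-\alpha$. On this event, the recycled algorithm satisfies $\|\hat\mu^{(m)}-\mu\|=O(\theta^m)$ for all starting values in a seed-dependent neighborhood of $\mu$.*

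The number of states does not appear in (1), and no attempt has been made to optimize the numerical constant. The proof rests on three lemmas. The first identifies the derivative of an iteration.

**LEMMA 1.** *For a history from $i$ simulated under $\mathbf Q(v)$,*
$$
Y-\mu_i=z(v)^T(v-\mu),\qquad
z(v)=\mathbf 1_i+\sum_{t=0}^{\tau-1}L_t(\mathbf P^T-\mathbf I)\mathbf 1_{X_t},\tag{2}
$$
*and $Ez(v)=0$.*

*For $v=\mu$, put $a(x)=z(\mu)_x\,\mu_x/\mu_i$ and $W_t=L_t\mu_{X_t}/\mu_i$, and let $\mathcal F_t$ be the filtration of the history. Then $1=W_0\ge W_1\ge\cdots\ge0$,*
$$
a=\sum_{t\ge1}\xi_t,\qquad \xi_t=E[W_t\mathbf 1_{X_t}\mid\mathcal F_{t-1}]-W_t\mathbf 1_{X_t},\tag{3}
$$
*and*
$$
E\Bigl[\sum_{u\ge t}W_u\Bigm|\mathcal F_t\Bigr]\le H\qquad\text{for all }t\ge0.\tag{4}
$$

PROOF. Write $e=v-\mu$. The denominator of $q_{xj}(v)$ is $(\mu+\mathbf Pe)_x$. Hence, for $1\le t\le\tau$,
$$
L_t(s_{X_{t-1}X_t}+v_{X_t})=L_{t-1}(\mu+\mathbf Pe)_{X_{t-1}}.
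$$
Summing over $t$ gives $Y=v_i+\sum_{t<\tau}L_t(\mathbf Pe-e)_{X_t}$, which is (2). Since $E[L_t\mathbf 1_{X_t}]=(\mathbf P^T)^t\mathbf 1_i$, the mean of $z(v)$ telescopes to zero.

Now take $v=\mu$. For $1\le t\le\tau$,
$$
W_t=W_{t-1}\,\frac{\mu_{X_t}}{s_{X_{t-1}X_t}+\mu_{X_t}},
$$
so $W_t$ is nonincreasing and vanishes from time $\tau$ on. The $x$th coordinate of $E[W_t\mathbf 1_{X_t}\mid\mathcal F_{t-1}]$ is $L_{t-1}p_{X_{t-1}x}\mu_x/\mu_i$, so (3) is a rearrangement of (2). Finally, the left side of (4) equals $L_t(\mathbf G\mu)_{X_t}/\mu_i\le HW_t$. □

Let $a_{c,l,h}$ be the vector $a$ for the $h$th history from $i_l$ under seed $c$. These vectors are independent and centered. By (2), the matrix of $F_c'(\mu)$ in the relative coordinates $u_x=e_x/\mu_x$ is
$$
\mathbf A_c=\frac1r\sum_{l=1}^n\sum_{h=1}^r\pi_l\,a_{c,l,h}^T .\tag{5}
$$
Thus $\lambda^k=\rho(\mathbf A)$, where $\mathbf A=\mathbf A_k\cdots\mathbf A_1$.

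For comparison, suppose that a random error $u$ is independent of the seed $c$. Then (3) and (4) give
$$
E(a^Tu)^2\le\sum_{t\ge1}E\,W_t^2u_{X_t}^2\le H\max_xEu_x^2,
$$
and so
$$
\max_xE(\mathbf A_cu)_x^2\le\frac{H\gamma}{r}\max_xEu_x^2 .\tag{6}
$$
With a new seed at each iteration, the linearized algorithm therefore contracts in mean square once $r>H\gamma$. Recycling destroys this independence, and higher moments are needed.

**LEMMA 2.** *For a history from $i_l$, let $\psi_l(x_1,\dots,x_j)=E[a(x_1)\cdots a(x_j)]$. For $j\ge2$,*
$$
\sum_{x_1,\dots,x_j}|\psi_l(x_1,\dots,x_j)|\le M_j:=\tfrac12\,j!\,(4H)^{j-1}.
$$

PROOF. Put $V=\sum_{t\ge0}W_t$. We have
$$
V^j\le j!\sum_{t_1\le\dots\le t_j}W_{t_1}\cdots W_{t_j}.
$$
Applying (4) successively to the sums over $t_j,\dots,t_1$ gives the familiar Kac bound $EV^j\le j!\,H^j$. Also $\|\xi_t\|_1\le2W_{t-1}\le 2$, so that
$$
\sum_t\|\xi_t\|_1\le2V,\qquad\sum_t\|\xi_t\|_1^2\le4V.
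$$

Let $S_t=\xi_1+\dots+\xi_t$, and expand the difference of tensor powers $(S_{t-1}+\xi_t)^{\otimes j}-S_{t-1}^{\otimes j}$. Terms with exactly one factor $\xi_t$ have mean zero. The remaining terms have total $\ell^1$ norm at most
$$
\binom j2\|\xi_t\|_1^2\bigl(\|S_{t-1}\|_1+\|\xi_t\|_1\bigr)^{j-2}.
$$
Summing over $t$, which the moment bounds on $V$ justify, we obtain
$$
\|Ea^{\otimes j}\|_1\le\binom j2 2^jEV^{j-1}\le j!\,(j-1)(2H)^{j-1}.
$$
The lemma follows because $j-1\le2^{j-2}$. □

The next lemma is the main step. Estimating a spectral radius through moments of high powers is classical [Geman (1986)]. Mingo and Speicher (2012) showed that cut edges govern the size of sums indexed by graphs, when the edges carry matrices of bounded operator norm. Here only row norms are controlled, so we use directed cuts and the following theorem of Edmonds (1973).

*Let $o$ be a vertex of a finite directed multigraph. If every nonempty set of vertices not containing $o$ is entered by at least two edges, then there are two edge-disjoint spanning trees directed away from $o$.*

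**LEMMA 3.** *Let $\nu\ge1$ be an integer, let $m=\nu k$, and suppose that $r\ge8\nu H\gamma$. For every state $x_0$ and every fixed $f$ with $\|f\|_\infty\le1$,*
$$
E\bigl[(\mathbf A^\nu f)(x_0)^2\bigr]\le\Bigl(\frac{2500\,H\gamma\max(K,\nu)}{r}\Bigr)^{m}.
$$

PROOF. *Step 1: expansion.* Call $1,\dots,2m$ *positions*. Give position $t$ the *color* $c(t)\in\{1,\dots,k\}$ with $c(t)\equiv1-t\pmod k$. By (5),
$$
(\mathbf A^\nu f)(x_0)^2=r^{-2m}\sum f(x_m)f(x_{2m})\prod_{t=1}^{2m}\pi_{l_t}(y_t)\,a_{c(t),l_t,h_t}(x_t).
$$
The sum is over all $(l_t,h_t,x_t)_{1\le t\le2m}$. Here $y_t=x_0$ for $t\in\{1,m+1\}$, and $y_t=x_{t-1}$ otherwise.

Each term determines a partition $\mathcal P$ of the positions, two positions being in the same block when they have the same triple $(c(t),l_t,h_t)$. The expectation factors over blocks, and it vanishes if some block is a singleton. So only *admissible* partitions contribute, namely those in which every block has a single color and at least two elements.

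Take absolute values, and then drop the requirement that different blocks have different triples. Each block has $r$ choices of $h$, so
$$
E\bigl[(\mathbf A^\nu f)(x_0)^2\bigr]\le\sum_{\mathcal P\text{ admissible}}S(\mathcal P)\prod_{B\in\mathcal P}r^{1-|B|},\tag{7}
$$
where
$$
S(\mathcal P)=\sum_{(l_B),(x_t)}\ \prod_{B\in\mathcal P}|\psi_{l_B}(x_B)|\ \prod_{t=1}^{2m}|\pi_{l_{B(t)}}(y_t)|.
$$
Here $B(t)$ is the block containing $t$, and $x_B=(x_t)_{t\in B}$.

*Step 2: closed intervals.* Fix an admissible $\mathcal P$. Call a nonempty interval of positions *closed* if it is a union of blocks. A nonempty intersection of closed intervals is closed.

A closed interval contains two positions of the same color. It therefore contains every color, and hence every color at least twice. Thus
$$
\text{every closed interval has at least }2k\text{ positions.}\tag{8}
$$

Define a family $\mathcal I$ of closed intervals and a number $\Gamma\ge1$ as follows.

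*Case A: $K=\Lambda$.* Put $\Gamma=K$. For each position that is the left end of some closed interval, include in $\mathcal I$ the shortest closed interval starting there. If one member starts inside another, it is contained in that member, by minimality and the intersection property.

*Case B: $K<\Lambda$.* Put $\Gamma=K^k=\sqrt{n\gamma}$. Let $\mathcal I$ consist of the closed intervals that are minimal under inclusion. These are pairwise disjoint.

In both cases, the members of $\mathcal I$ are nested or disjoint and have distinct left ends.

*Step 3: one partition.* We claim that
$$
S(\mathcal P)\le\Gamma^{|\mathcal I|}\prod_{B\in\mathcal P}M_{|B|}\gamma^{|B|-1}.\tag{9}
$$

Form a directed multigraph whose vertices are the blocks and a root $o$. Edge $t$ has head $B(t)$. Its tail is $o$ if $t\in\{1,m+1\}$ and is $B(t-1)$ otherwise. It carries the factor $g_t=|\pi_{l_{B(t)}}(y_t)|$.

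Consider a nonempty set of blocks. Each maximal run of consecutive positions in their union supplies an edge entering the set. So the set is entered at least once. If it is entered exactly once, its union is a closed interval, and the entering edge is indexed by the left end of that interval.

Now modify the graph. In Case A, replace each edge $t$ indexed by the left end of a member of $\mathcal I$ with two parallel *half edges*, each carrying $\sqrt{g_t}$. In Case B, add for each member of $\mathcal I$ an *extra edge* from $o$ to one of its blocks, carrying the factor $1$. The product of all edge factors is unchanged. Every nonempty set of blocks is now entered at least twice; in Case B this is because every closed interval contains a minimal one. Edmonds' theorem gives two edge-disjoint spanning trees $T_1,T_2$ directed away from $o$.

For an edge $e$, let $b_e$ bound its factor $g_e$, and let $c_e$ bound $(\sum_l g_e^2)^{1/2}$. The sum is over the design index of the head, and both bounds are uniform in the state attached to the tail. We may take the following values.

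| Edge | $b_e$ | $c_e$ | $c_e/b_e$ |
|---|---|---|---|
| ordinary | $\gamma$ | $\gamma^{1/2}$ | $\gamma^{-1/2}$ |
| half | $\gamma^{1/2}$ | $\Lambda^{1/2}$ | $\Gamma^{1/2}\gamma^{-1/2}$ |
| extra | $1$ | $n^{1/2}$ | $\Gamma\gamma^{-1/2}$ |

For either tree $T$,
$$
\sum_{(l_B),(x_t)}\ \prod_B|\psi_{l_B}(x_B)|\prod_{e\in T}g_e^2\le\prod_BM_{|B|}\prod_{e\in T}c_e^2 .
$$
To see this, take a leaf $B$. Sum first over $x_B$, using Lemma 2. Then sum over $l_B$, which now occurs only in the edge entering $B$. Delete the leaf and repeat.

In $S(\mathcal P)$, bound each edge outside $T_1\cup T_2$ by $b_e$, and apply the Cauchy–Schwarz inequality to the products over $T_1$ and $T_2$. This yields
$$
S(\mathcal P)\le\prod_BM_{|B|}\ \prod_eb_e\prod_{e\in T_1\cup T_2}\frac{c_e}{b_e}.
$$
The product of all the $b_e$ is $\gamma^{2m}$. The two trees have $2|\mathcal P|$ edges in all, including at most $2|\mathcal I|$ half edges in Case A and at most $|\mathcal I|$ extra edges in Case B. This proves (9).

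*Step 4: all partitions.* Put $\varepsilon=4H\gamma/r$, so that $2\nu\varepsilon\le1$. Give a block of size $j$ the weight $\frac12j!\,\varepsilon^{j-1}$, and give a partition the product $w(\mathcal P)$ of its block weights. By (7) and (9), it remains to bound $\sum_{\mathcal P}\Gamma^{|\mathcal I|}w(\mathcal P)$.

First consider a set of $N$ positions of one color, where $1\le N\le2\nu$. By the exponential formula, its partitions without singletons have total weight $N!$ times the coefficient of $z^N$ in
$$
\exp\Bigl(\tfrac12\sum_{j\ge2}\varepsilon^{j-1}z^j\Bigr).
$$
For $0<\varepsilon z\le\frac12$, this weight is at most $N!\,z^{-N}e^{\varepsilon z^2}$. The choice $z^2=N/(4\varepsilon)$ is allowed and gives the bound $(7N\varepsilon)^{N/2}$. Multiplying over colors, we find that a set of $J$ positions with at most $N\le2\nu$ of each color has admissible partitions of total weight at most
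$$
(7N\varepsilon)^{J/2}.\tag{10}
$$

Now group the positions into *classes* according to the smallest member of $\mathcal I$ containing them. Each member of $\mathcal I$ gives a nonempty class, which we charge a factor $\Gamma$. Positions outside all members, if any, form one uncharged class. Every class is a union of blocks. Because the intervals are nested or disjoint, the classes form a noncrossing partition of $\{1,\dots,2m\}$. The number of noncrossing partitions is a Catalan number, at most $4^{2m}/(2m+1)$. Even with the choice of an uncharged class, there are thus at most $4^{2m}$ systems of classes.

Fix a system that occurs, and consider a charged class of size $J$. Put $j=J$ in Case A and $j=J/k$ in Case B. Then $\Gamma=K^{J/j}$ and $j\ge2$, where Case B uses (8). The class has at most $2\min(j,\nu)$ positions of each color; in Case B this is because it is an interval. By (10), its total weight, charge included, is at most
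$$
\bigl(14\,\varepsilon\min(j,\nu)K^{2/j}\bigr)^{J/2}.
$$
If $j\ge2\log K$, then $K^{2/j}\le e$. Otherwise $jK^{2/j}\le2K$, since $jK^{2/j}$ decreases on $(0,2\log K]$. In either case the last display is at most
$$
\bigl(39\,\varepsilon\max(K,\nu)\bigr)^{J/2}.
$$
By (10), the uncharged class satisfies the same bound. The class sizes add up to $2m$, so
$$
\sum_{\mathcal P}\Gamma^{|\mathcal I|}w(\mathcal P)\le\bigl(16\cdot39\,\varepsilon\max(K,\nu)\bigr)^m .
$$
Since $16\cdot39\cdot4<2500$, the lemma follows. □

PROOF OF THEOREM 1. The vectors $\pi_l$ lie in a space $\mathcal V$ of dimension $p$, which therefore contains the range of $\mathbf A$. Choose states $x_1,\dots,x_p$ that maximize the absolute determinant of a fixed basis of $\mathcal V$ evaluated at those states. By Cramer's rule, the basis $f_1,\dots,f_p$ of $\mathcal V$ for which $(f_j(x_i))$ is the identity matrix satisfies $\|f_j\|_\infty\le1$.

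In this basis, the restriction of $\mathbf A^\nu$ to $\mathcal V$ has entries $(\mathbf A^\nu f_j)(x_i)$. Its spectral radius is $\lambda^{\nu k}$, and this is at most its Frobenius norm. When $r\ge8\nu H\gamma$, Lemma 3 and Markov's inequality give
$$
\Pr\{\lambda\ge\theta\}\le p^2\Bigl(\frac{2500\,H\gamma\max(K,\nu)}{r\theta^2}\Bigr)^{\nu k}.
$$
Take $\nu=\lceil k^{-1}\log(p^2/\alpha)\rceil$. Since $K\ge1$,
$$
\max(K,\nu)\le2\bigl(K+k^{-1}\log(p/\alpha)\bigr).
$$
Condition (1) now implies that $r\ge8\nu H\gamma$ and that the ratio in parentheses is at most $5/14<e^{-1}$. Hence $\Pr\{\lambda\ge\theta\}\le p^2e^{-\nu k}\le\alpha$. □

We end the section with two results for starting values that need not be near $\mu$. In the first, $r$ is taken large. Its proof uses the covering argument of Wald (1949).

**PROPOSITION 1.** *Let Assumptions 1–3 hold. Fix $k\ge1$, $b>0$ and $\theta\in(0,1)$, and let*
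$$
\mathcal U=\{v:\ \min_i v_i\ge\delta,\ \|v-\mu\|_\infty\le b\}.
$$
*Almost surely there is a finite $R$, depending on the seeds, such that for every $r\ge R$ and every $\hat\mu^{(0)}\in\mathcal U$,*
$$
\|\hat\mu^{(m)}-\mu\|_\infty\le b\,\theta^m\qquad\text{for all }m.
$$
*For each such $r$, the whole infinite run reads only finitely many distinct random numbers.*

PROOF. Fix $v_0\in\mathcal U$. Choose $\eta>0$ with $(1+\eta)^2\rho(\mathbf P)<1$ and $(1+\eta)\rho(\mathbf Q(v_0))<1$. There is a neighborhood $\mathcal N$ of $v_0$ with the following two properties whenever $p_{ij}>0$. First, $q_{ij}(v)\ge q_{ij}(v_0)/(1+\eta)$ on $\mathcal N$. Second, the set of uniforms that send $i$ to $j$ for some $v\in\mathcal N$ has measure at most $(1+\eta)q_{ij}(v_0)$.

Summing over paths, we obtain for a history from $i$
$$
E\sup_{\mathcal N}\tau\le\sum_{t\ge0}(1+\eta)^t(\mathbf Q(v_0)^t\mathbf 1)_i<\infty,
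$$
$$
E\sup_{\mathcal N}\sum_{t<\tau}L_t\le\sum_{t\ge0}(1+\eta)^{2t}(\mathbf P^t\mathbf 1)_i<\infty,
$$
where $\mathbf 1$ is the vector of ones. Thus $\sup_{\mathcal N}\|z(v)\|_1$ is integrable. Also $z(v)$ is almost surely continuous at $v_0$. By dominated convergence, $E\sup_{\mathcal N}\|z(v)-z(v_0)\|_1\to0$ as $\mathcal N$ shrinks to $v_0$.

Given any tolerance, cover $\mathcal U$ by finitely many neighborhoods on which this expectation is below it. Apply the strong law to these suprema and to the centered vectors $z(v_0)$. It follows that, for each seed and each design point, the average of $z(v)$ over $r$ replications tends to zero uniformly on $\mathcal U$, almost surely.

Truncation at $\delta$ does not increase the error. Hence (2) gives $\|F_c(v)-\mu\|_\infty\le\theta\|v-\mu\|_\infty$ for all $v\in\mathcal U$ and all $c$, once $r$ is large. In particular, the iterates stay in $\mathcal U$. The last assertion holds because $\sup_{\mathcal U}\tau$ is almost surely finite for each of the $knr$ histories. □

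The second result keeps $r$ explicit and uses the freedom to add a constant to the terminal score. In the *algorithm with shift $\kappa$*, every $s_{i\Delta}$ is increased by $\kappa$, so that the solution becomes $\mu+\kappa\mathbf 1$. The constant is subtracted from $\bar y$ before the regression and added back afterward. The truncation level remains $\delta$.

**PROPOSITION 2.** *Let Assumptions 1–3 hold. Suppose that (1) holds with $H$ replaced by the mean lifetime $\max_i(\mathbf G\mathbf 1)_i$, and with $\Lambda,\gamma,K$ computed from $\Pi_{xl}$ in place of $\pi_l(x)$. For every $b>0$ there is a deterministic $\kappa_0$ such that the following holds for each $\kappa\ge\kappa_0$. With probability at least $1-2\alpha$, the recycled algorithm with shift $\kappa$ has error $O(\theta^m)$ from every starting value within distance $b$ of its solution.*

PROOF. As $\kappa\to\infty$, the transition probabilities of the shifted problem at $\mu+\kappa\mathbf 1+e$ tend to $p_{ij}$, uniformly for $e$ in bounded sets. Almost surely, for large $\kappa$, all $knr$ histories therefore coincide with those that the seeds generate under the original chain, and their likelihood ratios tend to 1. By (2), iteration $c$ sends an error $e$ to $(\mathbf A_c^\infty+o(1))e$, uniformly on bounded sets.

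Here $\mathbf A_c^\infty$ has the form (5). Its vectors $\pi_l$ are the columns of $\Pi$. Its vectors $a$ are those of the problem that scores 1 at absorption and nothing else, which has solution $\mathbf 1$ and horizon $\max_i(\mathbf G\mathbf 1)_i$. Beyond the definitions of $\Lambda$ and $\gamma$, the proofs of Lemma 3 and Theorem 1 use only that the $\pi_l$ lie in a space of dimension $p$ and that $\Lambda\ge1$. Both facts hold for the columns of $\Pi$. Hence
$$
\rho(\mathbf A_k^\infty\cdots\mathbf A_1^\infty)<\theta^k
$$
with probability at least $1-\alpha$.

On this event, choose a vector norm in which the product has operator norm less than $\theta^k$, and a ball about zero in that norm containing all allowed initial errors. For $\kappa$ beyond a finite random threshold, each cycle of $k$ iterations multiplies the norm of any error in this ball by at most $\theta^k$. Within a cycle the error grows by at most a bounded factor. Choose $\kappa_0$ so that the threshold exceeds it with probability at most $\alpha$. □

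## 4. Examples.

Two examples show that both terms in (1) are needed.

**THEOREM 2.** *There are positive absolute constants $C$, $c_0$ and $H_0$ with the following properties.*

(a) *For every $H\ge2$ and every odd $p\ge3$, there is a problem satisfying Assumptions 1–3, with horizon $H$, $n=p$ and $1\le\gamma\le11$, such that for all $k$ and $r$,*
$$
\Pr\Bigl\{\lambda^2\ge\frac{H\,p^{1/(2k)}}{10\,r}\Bigr\}\ge1-Cp^{-1/(4k)}.
$$

(b) *For every $H\ge H_0$ and every even $d$, there is a problem satisfying Assumptions 1–3, with horizon $H$, $\mathbf X=\mathbf I$ and $n=p=d$, such that*
$$
\Pr\{\lambda>1\}\ge1-e^{-\sqrt d/2}\qquad\text{whenever}\quad k(1+r/H)\le c_0\log d.
$$

Both examples are built from pairs of states $j^+,j^-$. From either state, the particle is absorbed with probability $1/H$. Otherwise it moves to a uniformly chosen member of the same pair. The only score is 1 at absorption, and $\delta=\frac12$. Thus $\mu=\mathbf 1$, $\mathbf Q(\mu)=\mathbf P$, and the horizon is $H$.

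Write an error on the pair as $u(j^\pm)=u_0\pm u_1$. Let $S$ be the sum of the $\tau-1$ independent signs chosen by a history. Then (3) becomes
$$
a^Tu=(1-\tau/H)\,u_0-S\,u_1 .\tag{11}
$$
Bars denote averages over the $r$ replications, and $C$ denotes absolute constants that may change from line to line.

**EXAMPLE 1** [proof of Theorem 2(a)]. Take $N=p-1$ pairs. For each pair, add an entry state $j^\circ$ with the same transition probabilities as $j^\pm$. Add also a state $0$ from which absorption is immediate. With $\eta_j=(-1)^j$, use the model
$$
v(0)=\beta_0,\qquad v(j^\circ)=\beta_0+\eta_j\beta_j,\qquad
v(j^\pm)=\beta_0\pm\eta_j\Bigl(\beta_j+N^{-1/2}\sum_{i=1}^N\beta_i\Bigr)
$$
and the design $(0,1^\circ,\dots,N^\circ)$. Because $N$ is even, the fitted value at $j^\pm$ is
$$
y_0\pm(y_j-y_0)\pm\eta_jN^{-1/2}\sum_{i=1}^N\eta_iy_i .
$$
Hence $1\le\gamma\le(1+\sqrt5)^2<11$.

Formula (11) also applies to histories from $j^\circ$, while $a=0$ for histories from $0$. So the linearized iteration preserves errors with $\beta_0=0$, and acts on them by
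$$
\beta_j^{(m)}=\sigma\zeta_j^{(m)}\Bigl(\beta_j^{(m-1)}+N^{-1/2}\sum_{i=1}^N\beta_i^{(m-1)}\Bigr),\qquad\sigma^2=\frac{H-1}r.\tag{12}
$$
Here $\sigma\zeta_j^{(m)}$ is the value of $-\bar S$ at $j^\circ$ in iteration $m$. The variables $\zeta_j^{(m)}$ have period $k$ in $m$, and we extend them periodically to all integers $m$. Within one period they are independent and identically distributed, with mean 0 and variance 1.

Let $T$ be the total number of signs in $r$ histories. Khintchine's inequality and the moments of the geometric law give $E(r\bar S)^8\le C\,ET^4\le C(rH)^4$. Therefore $E\zeta^8\le C$.

Start (12) from $\beta_j^{(0)}=(1+\sqrt N)^{-1}$, so that the bracket equals 1 at the first step. Put $z_0=1$, and $z_m=\sigma^{-m}N^{-1/2}\sum_j\beta_j^{(m)}$ for $m\ge1$. Iterating (12) gives
$$
z_m=\sum_{t=1}^mG_{m,t}\,z_{m-t},\qquad
G_{m,t}=N^{-1/2}\sum_{j=1}^N\omega_{j,m,t},\qquad
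\omega_{j,m,t}=\prod_{i=0}^{t-1}\zeta_j^{(m-i)}.\tag{13}
$$
By counting how often each seed occurs in $\omega_t=\omega_{j,m,t}$, we find
$$
E\omega_t=0\quad(t<2k),\qquad E\omega_{2k}=1,
$$
$$
E|\omega_{2k+i}|\le C^i\quad(1\le i\le k),\qquad E\omega_t^2\le C^{\min(t,k)}\quad(t\le3k).
$$

Let $g=\frac12N^{1/(4k)}$, so that $\sqrt N=4^kg^{2k}$. We may assume that $g$ exceeds a large absolute constant, since otherwise the assertion is vacuous for a suitable $C$. We show that lag $2k$ dominates (13). For fixed $m$, consider four events.

(i) $\sum_{t<2k}g^{-t}|G_{m,t}|\le4^k/8$. The sum has mean at most $\sum_{t\ge1}(C/g)^t$. By Markov's inequality, the event fails with probability at most $C4^{-k}/g$.

(ii) $g^{-2k}G_{m,2k}\ge\frac34\,4^k$. The left side is $4^kN^{-1}\sum_j\omega_{j,m,2k}$. By Chebyshev's inequality, the event fails with probability at most $C^k/N$.

(iii) $\max_j|\omega_{j,m,k}|\le g^k/2$. By the eighth moment bound, the failure probability is at most $NC^kg^{-8k}\le(C/g^4)^k$.

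(iv) $N^{-1}\sum_jV_j\le1/16$, where $V_j=\sum_{i=1}^kg^{-i}|\omega_{j,m,2k+i}|$. The $V_j$ are independent, with $EV_j\le1/32$ and $EV_j^2\le C^k$. The failure probability is at most $C^k/N$.

There are only $k$ residues of $m$ to consider. So, with probability at least $1-C/g$, all four events hold for every $m$.

Since $\omega_{t+k}=\omega_t\omega_k$, events (iii) and (iv) give
$$
\sum_{t>2k}g^{-t}|G_{m,t}|\le2\cdot4^kN^{-1}\sum_jV_j\le4^k/8 .
$$
Together with (i) and (ii), this shows that for every $m$,
$$
g^{-2k}G_{m,2k}-\sum_{t\ne2k}g^{-t}|G_{m,t}|\ge4^k/2\ge2.\tag{14}
$$

Suppose that $\lambda<\sigma g$. Then $g^{-m}|z_m|\to0$, so this sequence attains a positive maximum at some $m_0\ge0$. By (13) and (14), its value at $m_0+2k$ is at least twice that maximum, which is impossible. Hence, with probability at least $1-C/g$,
$$
\lambda^2\ge\sigma^2g^2=\frac{(H-1)N^{1/(2k)}}{4r}\ge\frac{Hp^{1/(2k)}}{10\,r}.\qquad\square
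$$

By (6), more than $11H$ replications make the linearization of this example contract in mean square when seeds are renewed, whatever $p$ may be. The factor $p^{1/(2k)}$ is therefore due to recycling.

**EXAMPLE 2** [proof of Theorem 2(b)]. Take $d/2$ pairs and no other states. Let $\mathbf X=\mathbf I$, with each state occurring once in the design.

Fix a starting state and a seed. The number $T$ of signs in the $r$ histories has mean $r(H-1)$ and variance $rH(H-1)$. The Paley–Zygmund inequality gives $\Pr\{T\ge rH/4\}\ge1/12$, and Markov's inequality gives $\Pr\{\bar\tau>24H\}\le1/24$. So, with probability at least $1/24$,
$$
T\ge rH/4\qquad\text{and}\qquad|1-\bar\tau/H|\le23.\tag{15}
$$

Given the lifetimes, $r\bar S$ is a sum of $T$ independent signs. By the standard lower bound for binomial tails, such a sum is at least $y$ with probability at least $C^{-1}e^{-Cy^2/T}$, for $0\le y\le T/4$. When $H_0$ is large, (15) allows $y=138r$. Thus (15) and $\bar S\ge138$ hold together with probability at least $e^{-C(1+r/H)}$. By symmetry, the same is true with $\bar S\le-138$.

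Call a pair *bad* if, for each of the $k$ seeds, (15) holds at both states, $\bar S^+\le-138$ at $j^+$, and $\bar S^-\ge138$ at $j^-$. Pairs are bad independently. For small enough $c_0$, each is bad with probability at least
$$
e^{-2Ck(1+r/H)}\ge d^{-1/2}.
$$
So a bad pair exists with probability at least $1-e^{-\sqrt d/2}$.

Consider one linearized iteration on a bad pair, and put $A=(\bar S^--\bar S^+)/2\ge138$. Since $|\bar S^++\bar S^-|/2\le A$, formula (11) shows that the new coordinates satisfy
$$
|u_1'|\ge A|u_1|-23|u_0|,\qquad|u_0'|\le23|u_0|+A|u_1|.
$$
If $|u_0|\le2|u_1|$, it follows that
$$
|u_1'|\ge(A-46)|u_1|\ge92|u_1|,\qquad |u_0'|\le(A+46)|u_1|\le2|u_1'|.
$$
Every iteration therefore preserves the cone $|u_0|\le2|u_1|$ and multiplies $|u_1|$ on it by at least 92. Hence $\lambda>1$. □

## 5. Discussion.

The exponent $1/(2k)$ has a simple origin. With new seeds, every contribution to the linearized error is centered, and contributions from different design points partly cancel. With recycled seeds, a history can act on an error that it helped to create. The first such contribution with nonzero mean needs $2k$ iterations, since each seed must occur twice. It is of order $(H\gamma/r)^k$, but it adds up over the design without cancellation, which can multiply it by $\sqrt p$. This is similar in spirit to the inversion bias of sketching methods [Dereziński, Liao, Dobriban and Mahoney (2021)]. Example 1 realizes the effect, and Lemma 3 shows that no worse power of $p$ can occur.

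Exponential convergence does not require the histories themselves to keep changing. In a convergent recycled run they eventually stop changing, and only their weights are updated. In the limit of Proposition 2, they are independent histories of the original chain from the outset. For $\mathbf X=\mathbf I$ and $k=1$, that limit is the linear iteration
$$
e\mapsto\bigl(\mathbf I-\hat{\mathbf G}(\mathbf I-\mathbf P)\bigr)e,
$$
where $\hat{\mathbf G}$ is the matrix of average visit counts. This is a residual correction of Halton's type with a fixed Monte Carlo approximate inverse; see Shah et al. (2026) for recent use of such inverses. Our results show that $O(H\log d)$ walks per row make it converge with high probability, where $H$ is now the largest mean lifetime. No reversibility is assumed, and Example 2 shows that this order is needed in the worst case.

The results have limits. Theorem 1 is local, and we have not estimated the size of its neighborhood or the shift in Proposition 2. Theorem 2 proves instability of the solution; it does not exclude an iterate landing exactly on a point from which convergence follows. Its examples are worst cases, and they are informative only when $k$ is at most a small multiple of $\log p$. The linear model has been assumed exact throughout.

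Finally, some failure probability is unavoidable in Theorem 1. In Example 2, a bad pair occurs with positive probability for every finite $r$ and $k$. Finitely many random numbers can thus produce arbitrarily many correct digits, but no deterministic number of replications makes the solution stable with probability one.
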